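\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\h}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathds{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Quantum Tomography from Full Correlation Tensors: A Sharp Rank Threshold}
\author{Claude}
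\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which states of an $N$-partite system can be identified from their $N$-body correlations alone, that is, from the expectation values of tensor products of $N$ traceless observables. These data include no reduced state, and for fixed local dimension they form an exponentially small fraction of all Bloch coefficients.

We show that for $N\ge 2$ qudits of dimension $d$ every state of rank at most $d-2$ is nevertheless the only state with its $N$-body correlations, and that this fails at rank $d-1$. We also find the exact threshold for unequal local dimensions. For rank less than $d/2$ the identification is stable, with a constant independent of $N$. In particular, for $d\geq 3$ every pure state is the unique ground state of a Hamiltonian that has only $N$-body terms, norm one and gap at least $(d-2)/(d-1)$. For qubits we determine all pairs of pure states with equal $N$-body correlations, and we prove that for odd $N$ these correlations single out almost every pure state among all states.
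\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A state of $N$ particles is described by its one-body, two-body, \dots, $N$-body correlations. Prior information such as purity makes this description redundant, and one may ask which part of it suffices to identify the state. The best studied version of the question discards the $N$-body correlations and keeps the rest. Almost all pure states are determined by their reduced states \cite{LPW,LW}, but not all of them: Greenberger--Horne--Zeilinger states with different phases differ only in their $N$-body correlations, and for qubits they are essentially the only exceptions \cite{WL}. A scheme that identifies every pure state therefore cannot do without the $N$-body correlations.

This article is concerned with the converse question: \emph{do the $N$-body correlations suffice on their own, and up to which rank?}

The question arises from the work of Kech and Wolf \cite{KW}. They prove that on an $n$-dimensional multipartite Hilbert space $4r(n-r)-1$ generic local observables $O_1\otimes\dots\otimes O_N$ discriminate any two states of rank at most $r$. Corollary VII.5 of the arXiv version of \cite{KW} asserts the same for local Pauli observables, whose factors $O_j$ are traceless. Such observables see only the $N$-body correlations. They cannot tell $|01\rangle$ from $|10\rangle$, so this corollary does not hold as stated. We will see that the obstruction depends on the local dimension. For $N\geq 2$ qudits of dimension $d$ the corresponding statement is true if and only if $r\le d-2$, whatever the value of $N$.

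The closest earlier results we know of are the following. Wyderka, Huber and G\"uhne \cite{WHG} showed that a pure state of an odd number of qubits is determined among all states by its correlations of all odd orders $1,3,\dots,N$ together. They name higher local dimensions as a challenge. In their work on bound entanglement, DiVincenzo et al.\ \cite{DSSTT} and D\"ur et al.\ \cite{DCLB} showed that for $d\ge3$ the kernel of $(\id-\Phi)^{\otimes N}$, with $\Phi$ a maximally entangled projection on $\CC^d\otimes\CC^d$, contains no vector of Schmidt rank two. In our language this says that two distinct \emph{pure} states of $N$ qudits have distinct $N$-body correlations. Our results allow the competing state to be arbitrary, and they reach the optimal rank. Finally, states whose $N$-body correlations vanish were studied in \cite{Kasz,Tran}. A conjecture from \cite{Tran} is settled below as a by-product.

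We treat identifiability and stability only, and make no claims about the number of copies needed to estimate the correlations.

\textit{Outline.} Section \ref{secprelim} contains the notation and the standard facts we rely on. In Section \ref{secidea} we reduce the problem to counting the negative eigenvalues of Hamiltonians without $N$-body terms and explain how we count them.

Section \ref{secmain} contains the main result, Theorem \ref{thmmain}. For local dimensions $d_1\le d_2\le\dots\le d_N$, all states of rank at most $r$ are determined by their $N$-body correlations if and only if $r<\min\{d_1,d_2-1\}$.

In Section \ref{secstab} we approximate an arbitrary rank one operator by an operator with only $N$-body terms. The error is optimal and independent of $N$. This gives a stability bound, a fidelity witness and a sharp condition for low-rank matrix recovery.

Section \ref{secqubit} is about qubits, where the threshold excludes even pure states. We describe all ambiguities between pure states, and for a generic pure state we find all states compatible with its $N$-body correlations.

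In Section \ref{secgeneric} we return to the setting of \cite{KW} and bound the number of generic traceless local observables that are needed. The longer proofs are collected in Section \ref{sectech}.

\section{Preliminaries}\label{secprelim}

Let $\h=\bigotimes_{j=1}^N\CC^{d_j}$ with $2\le d_1\le\dots\le d_N$. We write $d:=d_1$ and $n:=\dim\h$, and for $N\ge2$ we set
\begin{align*}
\nu:=\min\{d_1,d_2-1\}.
\end{align*}
Thus $\nu=d-1$ if all local dimensions agree. The set of states on $\h$ of rank at most $r$ is denoted by $\mathcal{S}_r(\h)$. The operator norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. For hermitian $X$, $n_-(X)$ is the number of negative eigenvalues, counted with multiplicity. It equals the largest dimension of a subspace on which $X$ is negative definite.

For $S\subseteq\{1,\dots,N\}$, $X^S$ is the partial trace of $X$ over the sites outside $S$. If $a$ is a vector on some of the sites, then $\psi_a:=(a^\dagger\otimes\id)\psi$ and $X_a:=(a^\dagger\otimes\id)X(a\otimes\id)$ are a vector and an operator on the other sites.

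\subsection*{Correlation Tensors}

Define the complex vector space
\begin{align*}
\cL:=\spn\{O_1\otimes\dots\otimes O_N:\ \tr O_1=\dots=\tr O_N=0\}.
\end{align*}
Let $T$ be the Hilbert--Schmidt orthogonal projection onto $\cL$ and let $\cK:=\ker T$. Since $\cL$ is closed under adjoints, $X\in\cK$ if and only if $\tr(AX)=0$ for all $A\in\cL$. The hermitian elements of $\cK$ are the sums of interactions that each act on at most $N-1$ sites.

\begin{definition}
The correlation tensor of a state $\varrho$ is $T(\varrho)$. We say that $\varrho$ is determined by its correlation tensor if $T(\sigma)\ne T(\varrho)$ for every state $\sigma\neq\varrho$, of arbitrary rank.
\end{definition}

\subsection*{Numerical Ranges and Semi-Algebraic Sets}

We use three standard facts. For the first two see Section 1.3 of \cite{HJ}. The third follows from semi-algebraic triviality, Theorem 9.3.2 of \cite{BCR}.
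\begin{enumerate}
\item[(F1)] (Toeplitz--Hausdorff) For hermitian $H,H'$ on $\CC^m$ the set $\{(a^\dagger Ha,a^\dagger H'a):\|a\|=1\}\subseteq\R^2$ is convex.
\item[(F2)] Every complex square matrix has constant diagonal in some orthonormal basis. Applied to $H+iH'$, this gives one basis in which two hermitian matrices both have constant diagonal.
\item[(F3)] Let $\pi:Z\to Y$ be a coordinate projection between semi-algebraic sets. If all fibres have dimension at most $q$, then $\dim Z\le\dim Y+q$. The set $Y_q$ of points whose fibre has dimension at least $q$ is semi-algebraic, and $\dim Z\ge\dim Y_q+q$ if $Y_q\neq\emptyset$.
\end{enumerate}
The term ``almost all'' refers to the surface measure on a sphere or on a product of spheres. Semi-algebraic subsets of lower dimension are null sets.

\section{The Basic Idea}\label{secidea}

Suppose that $\varrho\in\mathcal{S}_r(\h)$ and that another state $\sigma$ has the same correlation tensor. Then $X=\sigma-\varrho$ is a non-zero traceless element of $\cK$. It is positive semidefinite on $\ker\varrho$, so $n_-(X)\le r$. As usual for uniqueness among all states \cite{Chen,BDK}, the task is to bound $n_-$ from below on the kernel of the measurement. The dimension counts of \cite{HMW,KW} are of no help here, because $\cK$ is one fixed subspace with a large symmetry group.

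Instead we look for subspaces on which every element of $\cK$ is diagonal.

\begin{definition}
Product vectors $w_i=a_i^{1}\otimes\dots\otimes a_i^{N}$, $i\in\{1,\dots,k\}$, are called locally orthonormal if $a_1^{j},\dots,a_k^{j}$ are orthonormal for every site $j$.
\end{definition}

For such vectors and $i\ne l$ every tensor factor of $w_lw_i^\dagger$ is traceless. Hence
\begin{align}\label{eqdiag}
w_i^\dagger Xw_l=0\qquad\text{for all }X\in\cK\text{ and }i\ne l.
\end{align}
To prove $n_-(X)\ge k$ it is therefore enough to find $k$ locally orthonormal vectors in each of which $X$ has negative expectation value.

We choose these vectors one site at a time. Once their first factors are fixed, the $k$ vectors see $k$ different operators on the remaining sites, but their next factors must still be orthogonal. What we need is a version of (F2) in which every basis vector is tested against a matrix of its own.

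\section{Quantum Tomography of States of Bounded Rank}\label{secmain}

\subsection*{Negative Eigenvalues of Hamiltonians without $N$-Body Terms}

The following lemma provides this version of (F2). Its proof is given in Section \ref{sectech}.

\begin{lemma}\label{lembasis}
For any hermitian matrices $H_1,\dots,H_m$ on $\CC^m$ there is an orthonormal basis $a_1,\dots,a_m$ such that $a_i^\dagger H_ia_i=\tr(H_i)/m$ for all $i$.
\end{lemma}

\begin{proposition}\label{propproduct}
Let $X_1,\dots,X_k$ be hermitian operators on $\bigotimes_{j=1}^N\CC^{m_j}$, where $m_j\ge k\geq 1$ for all $j$. Then there are locally orthonormal vectors $w_1,\dots,w_k$ with $w_i^\dagger X_iw_i=\tr(X_i)/(m_1\cdots m_N)$ for all $i$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lembasis} on the first site, with $H_i=X_i^{\{1\}}$ for $i\le k$ and $H_i=0$ for $i>k$. This gives orthonormal $a_1,\dots,a_k$ such that $(X_i)_{a_i}$ has trace $\tr(X_i)/m_1$. The claim follows by induction on $N$, applied to the operators $(X_i)_{a_i}$.
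\end{proof}

\begin{theorem}\label{thminertia}
Let $X\in\cK$ be hermitian and non-zero.
\begin{enumerate}
\item If $\tr X<0$, then $n_-(X)\ge d_1$.
\item If $\tr X=0$, then $N\ge2$ and $n_-(X)\ge\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from \eqref{eqdiag} and Proposition \ref{propproduct} with $X_1=\dots=X_{d_1}=X$.

Let $\tr X=0$. For $N=1$ we have $\cK=\CC\id$, so $N\ge2$. Let $S$ be minimal under inclusion with $X^S\ne0$. Then $S\ne\emptyset$. For a product $w=\bigotimes_{j\in S}w^j$ of unit vectors consider the projection
\begin{align*}
Q_w:=\bigotimes_{j\in S}\big(\id-w^j(w^j)^\dagger\big)\otimes\bigotimes_{j\notin S}\id .
\end{align*}
When we expand the product, all terms that belong to proper subsets of $S$ have zero trace against $X$, by minimality. Thus
\begin{align*}
\tr(Q_wX)=(-1)^{|S|}\,w^\dagger X^Sw .
\end{align*}
The right hand side is a continuous function of $w$. It is not identically zero because the operators $ww^\dagger$ span all operators on the sites in $S$. Its average over independent uniformly distributed $w^j$ is a multiple of $\tr X=0$. So we can choose $w$ with $\tr(Q_wX)<0$.

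The range of $Q_w$ is a tensor product of local subspaces, of dimension $m_j=d_j-1$ for $j\in S$ and $m_j=d_j$ for $j\notin S$. Proposition \ref{propproduct}, applied to the compression of $X$ to this range, gives $\min_jm_j$ locally orthonormal vectors in which $X$ has negative expectation value. By \eqref{eqdiag},
\begin{align}\label{eqmj}
n_-(X)\ge\min_jm_j\ge d_1-1 .
\end{align}

To improve this to $\nu$ we distinguish two cases. If $X^{\{2,\dots,N\}}\ne0$, we may take $S\subseteq\{2,\dots,N\}$, and then $\min_jm_j\ge\nu$.

If $X^{\{2,\dots,N\}}=0$, let $\cL'$ and $\cK'$ be the spaces $\cL$ and $\cK$ of the sites $2,\dots,N$. For every unit vector $a\in\CC^{d_1}$ and every $A\in\cL'$ we have
\begin{align*}
\tr(X_aA)=\tr\big(X\,((aa^\dagger-\id/d_1)\otimes A)\big)=0,
\end{align*}
so $X_a\in\cK'$. We can choose $a$ such that $X_a\ne0$ and $\tr X_a\le0$. Indeed, $\tr X_a=a^\dagger X^{\{1\}}a$ takes a negative value if the traceless matrix $X^{\{1\}}$ is non-zero, and otherwise any $a$ with $X_a\ne0$ will do. The first statement or \eqref{eqmj}, applied on the sites $2,\dots,N$, now gives $n_-(X)\ge n_-(X_a)\ge d_2-1\ge\nu$.
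\end{proof}

\subsection*{The Rank Threshold}

\begin{theorem}[Rank Threshold]\label{thmmain}
Let $N\ge2$ and $r\geq 1$. The following are equivalent.
\begin{enumerate}
\item Every state of rank at most $r$ is determined by its correlation tensor.
\item $T$ is injective on $\mathcal{S}_r(\h)$.
\item $r<\nu=\min\{d_1,d_2-1\}$.
\end{enumerate}
For $N$ qudits of dimension $d$ the last condition reads $r\le d-2$.
\end{theorem}
\begin{proof}
Clearly 1 implies 2. That 3 implies 1 follows from Theorem \ref{thminertia} and the first paragraph of Section \ref{secidea}.

It remains to find two states of rank $\nu$ with the same correlation tensor. We may assume $N=2$, since both can be tensored with a fixed pure state. If $d_1=d_2$, let $P$ be a rank one projection. The projections $P\otimes(\id-P)$ and $(\id-P)\otimes P$ have rank $d_1-1=\nu$, and their difference is $P\otimes\id-\id\otimes P\in\cK$. If $d_1<d_2$, take $\id\otimes P$ and $\id\otimes P'$ with distinct rank one projections $P,P'$. Both lie in $\cK$ and have rank $d_1=\nu$. In either case we divide by $\nu$ to obtain states.
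\end{proof}

In particular, all pure states are determined by their correlation tensors exactly when at most one of the sites is a qubit.

A state that is determined by a space of observables need not be the unique ground state of a Hamiltonian from that space \cite{Karuvade}. In our situation it is, and the same holds for subspaces.

\begin{corollary}\label{corground}
Every subspace $R\subseteq\h$ with $1\le\dim R<\nu$ is the ground space of a hermitian element of $\cL$.
\end{corollary}
\begin{proof}
Let $C$ be the convex set of positive semidefinite operators whose kernel is exactly $R$. It suffices to show that $C$ meets the real subspace of hermitian elements of $\CC\id+\cL$. If it does not, the separation theorem gives a non-zero hermitian $X$ which is orthogonal to this subspace and satisfies $\tr(XW)\ge0$ for all $W\in C$. Then $X$ is a traceless element of $\cK$ that is positive semidefinite on $R^\perp$. Hence $n_-(X)\le\dim R<\nu$, contradicting Theorem \ref{thminertia}.
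\end{proof}

\section{Stability}\label{secstab}

Theorem \ref{thmmain} leaves open the possibility that orthogonal states become almost indistinguishable by observables in $\cL$ as $N$ grows. The next theorem rules this out for rank less than $d/2$. Set $\kappa:=1/(d-1)$.

\begin{theorem}[Rank One Approximation]\label{thmapprox}
For all unit vectors $\psi,\phi\in\h$ there is an operator $E$ such that
\begin{align*}
A:=\psi\phi^\dagger+E\in\cL,\qquad E\phi=0,\qquad E^\dagger\psi=0,\qquad\|E\|\le\kappa .
\end{align*}
In particular $\|A\|=1$. If $\psi=\phi$, then $E$ can be chosen hermitian.
\end{theorem}
The proof is given in Section \ref{sectech}.

\begin{corollary}\label{corfid}
Let $d\ge3$. For every unit vector $\psi$ there is a hermitian $A\in\cL$ of norm one such that all states $\sigma$ satisfy
\begin{align*}
\frac{d-2}{d-1}\,(1-\psi^\dagger\sigma\psi)\ \le\ 1-\tr(A\sigma)\ \le\ \frac{d}{d-1}\,(1-\psi^\dagger\sigma\psi).
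\end{align*}
In particular, $\psi$ is the unique ground state of $-A$, with gap at least $(d-2)/(d-1)$.
\end{corollary}
\begin{proof}
Take $\phi=\psi$ in Theorem \ref{thmapprox} and use $\pm E\le\kappa(\id-\psi\psi^\dagger)$.
\end{proof}

For two states let
\begin{align*}
\delta(\varrho,\sigma):=\max\{\tr(A(\varrho-\sigma)):\ A=A^\dagger\in\cL,\ \|A\|\le1\}.
\end{align*}
This quantity depends only on $T(\varrho)-T(\sigma)$. Without the constraint $A\in\cL$ it would equal $\|\varrho-\sigma\|_1$.

\begin{corollary}[Stability]\label{corstab}
Let $2r<d$. For every $\varrho\in\mathcal{S}_r(\h)$ and every state $\sigma$,
\begin{align*}
\delta(\varrho,\sigma)\le\|\varrho-\sigma\|_1\le\frac{2(d+r-2)}{d-2r}\,\delta(\varrho,\sigma).
\end{align*}
\end{corollary}
\begin{proof}
Only the second inequality needs proof, and we may assume $X:=\varrho-\sigma\ne0$. Let $\lambda_1,\dots,\lambda_s$ be the positive eigenvalues of $X$, with orthonormal eigenvectors $\psi_i$. Then $s\le r$ and $\sum_i\lambda_i=\|X\|_1/2$. Take hermitian $A_i=\psi_i\psi_i^\dagger+E_i$ from Theorem \ref{thmapprox} and let $A=\sum_iA_i$. Since $\tr(A_iX)\ge\lambda_i-\kappa(\|X\|_1-\lambda_i)$ and $1+\kappa=d\kappa$,
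\begin{align*}
\tr(AX)\ge\kappa\,(d/2-r)\,\|X\|_1 .
\end{align*}
For a unit vector $\xi$ the numbers $t_i=|\psi_i^\dagger\xi|^2$ sum to at most one. Therefore
\begin{align*}
|\xi^\dagger A\xi|\le\sum_i\big(t_i+\kappa(1-t_i)\big)\le1-\kappa+r\kappa=\kappa\,(d+r-2).
\end{align*}
The claim follows from $\tr(AX)\le\|A\|\,\delta(\varrho,\sigma)$.
\end{proof}

\begin{remark}
The choice of norm matters. For a pure product state of $N$ qudits $\|T(\varrho)\|_2^2=(1-1/d)^N$, so no bound in terms of $\|T(\varrho-\sigma)\|_2$ can be independent of $N$. We do not know whether Corollary \ref{corstab} extends, with another constant independent of $N$, to the remaining ranks $d/2\le r<\nu$.
\end{remark}

Without positivity, $2r<d$ is the exact condition for recovery.

\begin{corollary}[Low-Rank Matrix Recovery]\label{cormatrix}
Every $X\in\cK$ satisfies $\|X\|_1\ge d\,\|X\|$. If $2r<d$, every operator $Y$ of rank at most $r$ is the unique minimizer of $\|Y'\|_1$ subject to $T(Y')=T(Y)$. If $2r\ge d$, then $T$ is not injective on the hermitian operators of rank at most $r$.
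\end{corollary}
\begin{proof}
Let $s_1(X)\ge s_2(X)\ge\dots$ be the singular values and write $X=s_1(X)\phi\psi^\dagger+X'$, where $X'$ is the rest of a singular value decomposition. With $A$ from Theorem \ref{thmapprox} we get $0=\tr(AX)=s_1(X)+\tr(EX')$. Thus $s_1(X)\le\kappa(\|X\|_1-s_1(X))$, which is the first claim.

The second claim follows by the usual null space argument, see e.g.\ \cite{OH}. Mirsky's inequality \cite{Mirsky} states that $\|Y+X\|_1\ge\sum_i|s_i(Y)-s_i(X)|$. For $X\in\cK$ it gives
\begin{align*}
\|Y+X\|_1\ge\|Y\|_1+\|X\|_1-2\sum_{i\le r}s_i(X)\ge\|Y\|_1+(1-2r/d)\,\|X\|_1 .
\end{align*}
Finally, let $w$ be a unit vector on the sites $2,\dots,N$. Then $\id\otimes ww^\dagger\in\cK$ has rank $d$, so for $2r\ge d$ it is a difference of two hermitian operators of rank at most $r$.
\end{proof}

The operator $\id\otimes ww^\dagger$ attains equality in the first claim. Hence the constant $\kappa$ in Theorem \ref{thmapprox} is optimal for every $N$.

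\section{Pure States of Qubit Systems}\label{secqubit}

In this section $d_1=\dots=d_N=2$. The spin flip of a vector on $N$ qubits is $\tilde\psi:=J^{\otimes N}\bar\psi$, where $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. It is antiunitary, its square is $(-1)^N$, and $\tilde a\perp a$ for $a\in\CC^2$. A vector is called genuinely entangled if it is not a tensor product across any bipartition of the sites.

For $x_1,\dots,x_N\in\CC^2$ and $a=\bar x_1\otimes\dots\otimes\bar x_N$ set
\begin{align*}
f_\psi(x):=a^\dagger\psi,\qquad p_X(x):=(-1)^Na^\dagger X\tilde a .
\end{align*}
Both are polynomials in $x$, homogeneous of degree one and two, respectively, in each $x_j$. The matrices $Jx_jx_j^T$ span the traceless $2\times2$ matrices, so $p_X=0$ if and only if $X\in\cK$. Moreover $a^\dagger\tilde\phi=(-1)^N\phi^\dagger\tilde a$, and thus
\begin{align}\label{eqpoly}
p_{\psi\phi^\dagger}=f_\psi f_{\tilde\phi}.
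\end{align}
A factor of $f_\psi$ is again homogeneous in each $x_j$, of degree zero or one. So the factorizations of $f_\psi$ are the tensor factorizations of $\psi$, and $f_\psi$ is irreducible exactly if $\psi$ is genuinely entangled. This allows us to use the factorization argument known from Fourier phase retrieval in several variables \cite{Hayes}.

\begin{theorem}\label{thmflip}
Let $\psi,\phi$ be unit vectors and $c\in\R$. Then $T(\phi\phi^\dagger)=c\,T(\psi\psi^\dagger)$ if and only if there are a set $S\subseteq\{1,\dots,N\}$ and a factorization $\psi=\chi\otimes\eta$, with $\chi$ on the sites in $S$, such that $c=(-1)^{|S|}$ and $\phi=\tilde\chi\otimes\eta$ up to a phase. Here $S$ may be empty or consist of all sites.
\end{theorem}
\begin{proof}
By \eqref{eqpoly} the condition reads $f_\phi f_{\tilde\phi}=cf_\psi f_{\tilde\psi}$. Write $\psi=\bigotimes_B\psi^B$, where $B$ runs through a partition of the sites and each $f_{\psi^B}$ is irreducible. The $f_{\widetilde{\psi^B}}$ are irreducible as well. If the condition holds, unique factorization shows that $f_\phi$ is a constant times a product of some of the $f_{\psi^B}$ and $f_{\widetilde{\psi^B}}$. As $f_\phi$ has degree one in each $x_j$, exactly one factor occurs for each $B$. So $\phi=\tilde\chi\otimes\eta$ up to a phase. For every $\phi$ of this form we have $f_\phi f_{\tilde\phi}=(-1)^{|S|}f_\psi f_{\tilde\psi}\neq0$. This determines $c$ and proves the converse.
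\end{proof}

For odd $N$, a genuinely entangled pure state is thus the only pure state with its correlation tensor. For generic states we can exclude mixed competitors too. The correlations of orders $1,3,\dots,N-2$ used in \cite{WHG} are then not needed.

\begin{theorem}[Generic Qubit States]\label{thmgeneric}
Let $N\ge3$. For almost all unit vectors $\psi$ the following holds. If $N$ is odd, $\psi\psi^\dagger$ is determined by its correlation tensor. If $N$ is even, the states with the same correlation tensor are exactly the convex combinations of $\psi\psi^\dagger$ and $\tilde\psi\tilde\psi^\dagger$.
\end{theorem}
We prove this in Section \ref{sectech}. The next proposition shows that ``almost all'' cannot be replaced by ``all genuinely entangled''.

\begin{proposition}\label{propexample}
For every $N\ge3$ there are a genuinely entangled unit vector $\psi$ and states $\sigma_\pm$ of rank $2^{N-1}$ with $T(\sigma_\pm)=\pm T(\psi\psi^\dagger)$.
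\end{proposition}
\begin{proof}
Let $y_j$ be the bit string with ones exactly at the positions $1$ and $j$, and let $\psi\propto|0\dots0\rangle+\varepsilon\sum_{j=2}^N|y_j\rangle$ with $\varepsilon>0$. For $x_j=(1,t_j)$ the polynomial $f_\psi$ is a multiple of $1+\varepsilon t_1(t_2+\dots+t_N)$. This is irreducible and involves every variable, so $\psi$ is genuinely entangled.

Let $\Pi_+$ and $\Pi_-$ project onto the strings of even and odd parity, and let $F$ be the off-diagonal part of $\psi\psi^\dagger$. For diagonal $D$, $T(D)$ depends only on $\tr(D(\Pi_+-\Pi_-))$. Hence $\sigma_+:=2^{1-N}\Pi_++F$ satisfies $T(\sigma_+)=T(\psi\psi^\dagger)$.

Two distinct strings $y,z$ that occur in $\psi$ differ in two positions, so they agree in some position. Flipping that bit in both strings changes the sign of $T(|y\rangle\langle z|)$. Doing so in every term of $F$, with one choice of position for each unordered pair, gives a traceless hermitian $F'=\Pi_-F'\Pi_-$ with $T(F')=-T(F)$. Set $\sigma_-:=2^{1-N}\Pi_-+F'$. As $\varepsilon\to0$, both $F=\Pi_+F\Pi_+$ and $F'$ tend to zero. So $\sigma_\pm$ are states of rank $2^{N-1}$ for small $\varepsilon$.
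\end{proof}

Tran et al.\ \cite{Tran} call $\sigma$ an anti-state of $\varrho$ if $T(\sigma)=-T(\varrho)$. Their Conjecture 1 is that genuinely entangled pure states of an even number of qubits have no anti-states. Their numerical evidence concerns pure anti-states, while their definition also admits mixed ones. The answer depends on this distinction.

\begin{corollary}
Let $N\ge4$ be even. No genuinely entangled pure state has a pure anti-state, but some have a mixed one.
\end{corollary}
\begin{proof}
For $c=-1$ the set $S$ in Theorem \ref{thmflip} has odd size, so it is a non-empty proper subset of the sites. The second claim is contained in Proposition \ref{propexample}.
\end{proof}

\section{Quantum Tomography with Traceless Local Observables}\label{secgeneric}

One does not have to measure the whole correlation tensor. Let $\mathcal{O}$ be the product over the sites of the unit spheres of traceless hermitian $d_j\times d_j$ matrices. A point of $\mathcal{O}$ defines an observable in $\cL$, namely the tensor product of its components. For $O\in\mathcal{O}^m$ let $h_O(X)\in\R^m$ be the vector of traces of a hermitian $X$ against these $m$ observables. Following \cite{KW}, we call $O$ $\mathcal{R}$-complete if $h_O$ is injective on $\mathcal{R}$, and stably $\mathcal{R}$-complete if this persists under small perturbations of the observables.

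The dimension argument of \cite{KW} applies once $\cK$ is removed.

\begin{proposition}\label{propgeneric}
Let $1\le r\le n/2$ and $m\ge4r(n-r)-1$. For almost all $O\in\mathcal{O}^m$, any two $\varrho,\sigma\in\mathcal{S}_r(\h)$ with $h_O(\varrho)=h_O(\sigma)$ satisfy $T(\varrho)=T(\sigma)$.
\end{proposition}
\begin{proof}
Let $\mathcal{D}$ be the set of traceless hermitian $X\notin\cK$ of rank at most $2r$ with $\|X\|_2=1$. It is semi-algebraic, and $\dim\mathcal{D}\le4r(n-r)-2<m$ by Corollary II.2 of \cite{KW}. For $X\in\mathcal{D}$ the polynomial $\tr((O_1\otimes\dots\otimes O_N)X)$ does not vanish identically on the connected analytic manifold $\mathcal{O}$, so its zero set has lower dimension. By (F3), the set $\{(O,X)\in\mathcal{O}^m\times\mathcal{D}:h_O(X)=0\}$ has dimension at most $\dim\mathcal{O}^m-m+\dim\mathcal{D}<\dim\mathcal{O}^m$. Its projection to $\mathcal{O}^m$ is a null set, and every $O$ outside it has the stated property.
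\end{proof}

\begin{corollary}
Let $N\ge2$. If $1\le r<\nu$ and $m\ge4r(n-r)-1$, then almost all $O\in\mathcal{O}^m$ are stably $\mathcal{S}_r(\h)$-complete. If $r\ge\nu$, no tuple of traceless local observables is $\mathcal{S}_r(\h)$-complete.
\end{corollary}
\begin{proof}
Except for stability, this follows from Proposition \ref{propgeneric} and Theorem \ref{thmmain}. The normalized differences of distinct elements of $\mathcal{S}_r(\h)$ are the traceless hermitian operators of norm one with at most $r$ eigenvalues of each sign. They form a compact set, so having no zero of $h_O$ among them is an open condition.
\end{proof}

For qubits, Proposition \ref{propgeneric} and Theorem \ref{thmflip} give the following replacement for the case $r=1$ of Corollary VII.5 in \cite{KW}.

\begin{corollary}
On $N$ qubits let $m\ge2^{N+2}-5$. Then almost all $O\in\mathcal{O}^m$ discriminate any two pure states that are not related by the spin flip of a tensor factor on an even number of sites. For odd $N$ they discriminate every genuinely entangled pure state from all other pure states.
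\end{corollary}

\section{Technical Results}\label{sectech}

\subsection*{Proof of Lemma \ref{lembasis}}
\begin{proof}
Subtracting multiples of the identity, we may assume that all $H_i$ are traceless. Choose an orthonormal basis $a_1,\dots,a_m$ that minimizes $\sum_iy_i^2$, where $y_i:=a_i^\dagger H_ia_i$. We show that the minimum is zero.

Fix $i\ne l$ and let $P$ project onto $\spn\{a_i,a_l\}$. Replace $a_i,a_l$ by another orthonormal basis $b,b'$ of this plane. Then $(y_i,y_l)$ becomes
\begin{align*}
\big(b^\dagger H_ib,\ \tr(PH_l)-b^\dagger H_lb\big),
\end{align*}
and the other $y_j$ do not change. By (F1) these points form a convex subset of $\R^2$. By minimality, $(y_i,y_l)$ is its point closest to the origin. The set also contains $(a_l^\dagger H_ia_l,a_i^\dagger H_la_i)$, which is obtained by exchanging $a_i$ and $a_l$. Hence
\begin{align*}
y_i\,(a_l^\dagger H_ia_l-y_i)+y_l\,(a_i^\dagger H_la_i-y_l)\ge0 .
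\end{align*}
Summing over all pairs $i<l$ gives
\begin{align*}
0\le\sum_{i=1}^my_i\sum_{l=1}^m(a_l^\dagger H_ia_l-y_i)=\sum_{i=1}^my_i\,(\tr H_i-my_i)=-m\sum_{i=1}^my_i^2 .
\end{align*}
So all $y_i$ vanish.
\end{proof}

\subsection*{Proof of Theorem \ref{thmapprox}}

We apply (F2) site by site, as Walgate et al.\ \cite{Walgate} do for local state discrimination. Adaptively chosen qubit bases in which two given states both have flat outcome distributions were used for state certification by Gupta, He and O'Donnell \cite{GHO}. Here the point is that the errors made at different sites live on orthogonal subspaces, so that they do not add up.

\begin{proof}
Keep $\kappa$ fixed. We prove the statement by induction on the number of sites, for all systems whose local dimensions are at least $d$. With no sites, $\h=\cL=\CC$ and we take $E=0$.

For the induction step let $m\ge d$ be the dimension of the first site and let $\cL'$ be the space $\cL$ of the other sites. By (F2) there is an orthonormal basis $e_1,\dots,e_m$ of $\CC^m$ in which the reduced states of $\psi$ and $\phi$ on the first site both have constant diagonal. This means that
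\begin{align*}
\psi=\frac1{\sqrt m}\sum_ie_i\otimes\psi_i,\qquad\phi=\frac1{\sqrt m}\sum_le_l\otimes\phi_l
\end{align*}
with unit vectors $\psi_i,\phi_l$. For $i\ne l$ the induction hypothesis gives $A_{il}=\psi_i\phi_l^\dagger+E_{il}\in\cL'$. Since $e_ie_l^\dagger$ is traceless,
\begin{align*}
A:=\frac1{m-1}\sum_{i\ne l}e_ie_l^\dagger\otimes A_{il}\in\cL .
\end{align*}
Define isometries $V,W:\CC^m\to\h$ by $Ve_i=e_i\otimes\psi_i$ and $We_l=e_l\otimes\phi_l$. With $u=m^{-1/2}\sum_ie_i$ we have $Vu=\psi$, $Wu=\phi$ and
\begin{align*}
G:=\frac1{m-1}\sum_{i\ne l}e_ie_l^\dagger=uu^\dagger-\frac{\id-uu^\dagger}{m-1}.
\end{align*}
Therefore $A=VGW^\dagger+E_2=\psi\phi^\dagger+E_1+E_2$, where
\begin{align*}
E_1:=-\frac{V(\id-uu^\dagger)W^\dagger}{m-1},\qquad E_2:=\frac1{m-1}\sum_{i\ne l}e_ie_l^\dagger\otimes E_{il}.
\end{align*}
Clearly $\|E_1\|\le\kappa$, $E_1\phi=0$ and $E_1^\dagger\psi=0$. The entries $G_{il}$ of $G$ are non-negative and $\|G\|=1$. So for $\xi=\sum_ie_i\otimes\xi_i$ and $\eta=\sum_le_l\otimes\eta_l$,
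\begin{align*}
|\xi^\dagger E_2\eta|\le\kappa\sum_{i,l}G_{il}\|\xi_i\|\|\eta_l\|\le\kappa\|\xi\|\|\eta\|,
\end{align*}
that is, $\|E_2\|\le\kappa$. From $E_{il}\phi_l=0$ and $E_{il}^\dagger\psi_i=0$ we get $E_2W=0$ and $V^\dagger E_2=0$. In particular $E_2\phi=0$ and $E_2^\dagger\psi=0$. It also follows that $E_1$ and $E_2$ have orthogonal ranges and that $E_1^\dagger$ and $E_2^\dagger$ have orthogonal ranges. Hence $E:=E_1+E_2$ has norm $\max\{\|E_1\|,\|E_2\|\}\le\kappa$.

In the same way $\|A\|=\max\{1,\|E\|\}=1$. If $\psi=\phi$, we may replace $E$ by $(E+E^\dagger)/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thmgeneric}}

For qubits $\kappa=1$, and Theorem \ref{thmapprox} gives no gap. We first show that on two qubits a partial gap can usually be opened. For $u\in\CC^2\otimes\CC^2$ let $C(u):=|\tilde u^\dagger u|$ be the concurrence \cite{HW}.

\begin{lemma}\label{lemtwo}
Let $u,v\in\CC^2\otimes\CC^2$ satisfy $\|u\|=\|v\|$ and $C(u)\ne C(v)$. Then there is $B$ in the two-qubit space $\cL$ with $\|B\|\le1$ and $Bv=u$, such that $\|B\xi\|=\|\xi\|$ implies $B\xi\in\spn\{u,\tilde v\}$.
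\end{lemma}
\begin{proof}
On two qubits the spin flip is an antiunitary involution. We work in an orthonormal basis in which it is complex conjugation (the magic basis of \cite{HW}), so that $C(u)=|u^Tu|$. For a traceless $2\times 2$ matrix $O$, conjugating $O^\dagger$ by the one-qubit spin flip gives $-O$. Hence the elements of $\cL$ are symmetric matrices in our basis. Comparing dimensions, $\cL$ is the space of all traceless complex symmetric $4\times4$ matrices.

By Theorem \ref{thmapprox} there is a contraction $B_0\in\cL$ with $B_0v=u$ and $B_0^\dagger u=v$. Since $B_0^\dagger=\bar B_0$, also $B_0\bar u=\bar v$ and $B_0^\dagger\bar v=\bar u$. The space $R:=\spn\{u,\bar v\}$ has dimension two because $C(u)\ne C(v)$. The four relations show that $B_0$ maps $\bar R$ isometrically onto $R$ and $\bar R^\perp$ into $R^\perp$. Let $U=(V,V')$ be a unitary whose first two columns $V$ span $R$. Then
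\begin{align*}
B_0=U(S\oplus S')U^T
\end{align*}
with symmetric $2\times2$ matrices $S,S'$, of which $S$ is unitary. The symmetric matrices $Q:=V^TV$ and $Q':=(V')^TV'$ are the two diagonal blocks of the unitary $U^TU$, so they have the same singular values.

We claim that $|\tr(SQ)|<\|Q\|_1$. Otherwise $|\tr(SQ)|=\|SQ\|_1$, so $\bar\omega SQ\ge0$ for some $\omega$ of modulus one. Then $SQ=\omega^2(SQ)^\dagger=\omega^2\bar QS^{-1}$, that is, $SQS=\omega^2\bar Q$. Write $\bar v=Vq$. We have $u=B_0v=VS\bar q$ and therefore
\begin{align*}
u^Tu=\bar q^{\,T}SQS\bar q=\omega^2\,\overline{q^TQq}=\omega^2\,v^Tv .
\end{align*}
This contradicts $C(u)\ne C(v)$.

Thus $|\tr(SQ)|<\|Q'\|_1$. By the duality of trace norm and operator norm there is $S''$ with $\|S''\|<1$ and $\tr(S''Q')=-\tr(SQ)$. As $Q'$ is symmetric, we may replace $S''$ by its symmetric part. Now $B:=U(S\oplus S'')U^T$ is symmetric and has trace $\tr(SQ)+\tr(S''Q')=0$. It agrees with $B_0$ on $\bar R$ and maps $\bar R^\perp$ into $R^\perp$ with norm less than one. So it has the required properties.
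\end{proof}

We can now prove Theorem \ref{thmgeneric}.

\begin{proof}
Let $M:=N-2\ge1$. For a product $a=a_1\otimes\dots\otimes a_k$ of unit vectors on the first $k\le M$ qubits write $a_{\le l}:=a_1\otimes\dots\otimes a_l$. We call $a$ \emph{balanced} if
\begin{align*}
\Delta_l:=\|\psi_{a_{\le l}}\|^2-\|\psi_{\tilde a_{\le l}}\|^2=0\qquad\text{for }l\in\{1,\dots,k\}.
\end{align*}
We call $a$ \emph{exceptional} if $k=M$, $a$ is balanced and $C(\psi_a)=C(\psi_{\tilde a})$. These conditions do not depend on phases. We regard $a$ as a point in a product of Bloch spheres, and then they are semi-algebraic in $(\psi,a)$.

\emph{Step 1: Extending balanced vectors.} Let $a$ be balanced on $k<M$ qubits, where $k=0$ is allowed. Let $\varrho$ and $\varrho'$ be the reduced operators of $\psi_a\psi_a^\dagger$ and $\psi_{\tilde a}\psi_{\tilde a}^\dagger$ on qubit $k+1$. They have the same trace $t$. For a unit vector $b\in\CC^2$ we have $\tilde b^\dagger\varrho'\tilde b=t-b^\dagger\varrho'b$, so $a\otimes b$ is balanced if and only if
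\begin{align*}
b^\dagger(\varrho+\varrho'-t\id)b=0 .
\end{align*}
The matrix in brackets is traceless. Hence the solutions $b$ form a great circle or the whole Bloch sphere, and $\tilde b$ is a solution whenever $b$ is. This has two consequences.
\begin{enumerate}
\item[(a)] Every balanced $a$ on $M$ qubits belongs to an orthonormal basis of balanced product vectors. To build it, extend each basis vector on $k$ qubits by a pair of solutions $b,\tilde b$, taking $b=a_{k+1}$ for the vector $a_{\le k}$.
\item[(b)] Let $q$ be a non-zero polynomial in $\bar a_1,\dots,\bar a_M$ that is homogeneous in each of them. Then the balanced $a$ with $q(a)\ne0$ form a set of dimension at least $M$. Indeed, if $q$ does not vanish identically after $a_1,\dots,a_k$ are fixed, only finitely many points $a_{k+1}$ of the Bloch sphere make it vanish identically. By (F3), each extension raises the dimension by at least one.
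\end{enumerate}

\emph{Step 2: For almost all $\psi$ the exceptional $a$ form a set of dimension less than $M$.} Fix $a$ and let $\psi$ vary in $\CC^n\simeq\R^{2n}$. The vector $a$ is exceptional if and only if
\begin{gather*}
\Delta_l-\Delta_{l+1}=\|\psi_{a_{\le l}\otimes\tilde a_{l+1}}\|^2-\|\psi_{\tilde a_{\le l}\otimes a_{l+1}}\|^2=0,\qquad l\in\{1,\dots,M-1\},\\
\|\psi_a\|=\|\psi_{\tilde a}\|,\qquad C(\psi_a)=C(\psi_{\tilde a}).
\end{gather*}
Expand $\psi$ in the bases $\{a_j,\tilde a_j\}$ of the first $M$ qubits. Each equation in the first line is non-trivial and involves its own group of coordinates. The second line involves the remaining coordinates $(\psi_a,\psi_{\tilde a})\in\CC^4\times\CC^4$. It has codimension at least two, since $C(u)^2-C(v)^2$ does not vanish identically on $S^7\times S^7$. The total codimension is thus at least $M+1$.

As $a$ ranges over a set of dimension $2M$, the pairs $(\psi,a)$ with $a$ exceptional form a set of dimension at most $2n+M-1$. By (F3), the $\psi$ whose exceptional set has dimension at least $M$ form a set of dimension at most $2n-1$. This set is a cone, so it meets the unit sphere in a null set.

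From now on fix a unit vector $\psi$ for which the conclusion of Step 2 holds for every ordering of the qubits, which is genuinely entangled, and which is not proportional to $\tilde\psi$. Almost all $\psi$ qualify. Let $\sigma$ be a state with $T(\sigma)=T(\psi\psi^\dagger)$ and let $\phi$ lie in the range of $\sigma$.

\emph{Step 3: The vectors $\phi_a,\psi_a,(\tilde\psi)_a\in\CC^4$ are linearly dependent for every product vector $a$ on $M$ qubits.} First let $a$ be balanced and not exceptional, and extend it to a basis $\mathcal{B}$ as in (a). For each $b\in\mathcal{B}$ we have $\|\psi_b\|=\|\psi_{\tilde b}\|$. So Theorem \ref{thmapprox} gives a contraction $B_b$ in the two-qubit space $\cL$ with $B_b\psi_{\tilde b}=\psi_b$ (take $B_b=0$ if both vectors vanish). For $b=a$ we take the contraction from Lemma \ref{lemtwo}. Set
\begin{align*}
A:=\sum_{b\in\mathcal{B}}b\,\tilde b^\dagger\otimes B_b .
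\end{align*}
Then $A\in\cL$ and $A\psi=\psi$. Moreover $\|A\|\le1$, because the vectors $\tilde b$ also form an orthonormal basis. Since $\tr(A\sigma)=\psi^\dagger A\psi=1$, the contraction $A$ fixes every vector in the range of $\sigma$. Hence $\phi_b=B_b\phi_{\tilde b}$ for all $b\in\mathcal{B}$. In particular $\|\phi_b\|\le\|\phi_{\tilde b}\|$. The squares of both sides sum to $\|\phi\|^2$, so equality holds for every $b$. The spin flip of $\psi_{\tilde a}$ is $(-1)^M(\tilde\psi)_a$, and Lemma \ref{lemtwo} gives $\phi_a\in\spn\{\psi_a,(\tilde\psi)_a\}$.

So every $3\times3$ minor of the matrix $(\phi_a,\psi_a,(\tilde\psi)_a)$ vanishes at all balanced $a$ that are not exceptional. By (b) and Step 2 it vanishes identically.

\emph{Step 4: $\phi\in\spn\{\psi,\tilde\psi\}$.} Let $f:=f_\psi$ and $g:=f_{\tilde\psi}$. These polynomials are irreducible and not proportional. Let $\mathbb{F}_j$ be the field of rational functions in the entries of all $x_l$ with $l\ne j$. Over $\mathbb{F}_j$, $f$ and $g$ are linear forms in $x_j\in\CC^2$. They are linearly independent, since $pf=p'g$ with non-zero polynomials $p,p'$ free of $x_j$ would force $f$ to divide $g$. Hence
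\begin{align*}
f_\phi=\alpha_jf+\beta_jg
\end{align*}
with unique $\alpha_j,\beta_j\in\mathbb{F}_j$. For $j\ne l$, apply Step 3 to an ordering in which $j$ and $l$ come last. It shows that $f_\phi,f,g$ are linearly dependent over $\mathbb{F}_j\cap\mathbb{F}_l$. So $f_\phi$ is a combination of $f$ and $g$ with coefficients in this smaller field, and uniqueness gives $\alpha_j=\alpha_l$ and $\beta_j=\beta_l$. The coefficients therefore lie in $\bigcap_j\mathbb{F}_j=\CC$.

\emph{Step 5: Conclusion.} By Step 4,
\begin{align*}
\sigma=s\,\psi\psi^\dagger+t\,\tilde\psi\tilde\psi^\dagger+z\,\psi\tilde\psi^\dagger+\bar z\,\tilde\psi\psi^\dagger
\end{align*}
with $s,t\ge0$ and $z\in\CC$. By \eqref{eqpoly}, the equation $T(\sigma)=T(\psi\psi^\dagger)$ is equivalent to
\begin{align*}
\big(s+(-1)^Nt\big)fg+(-1)^Nzf^2+\bar zg^2=fg .
\end{align*}
The polynomials $f^2,fg,g^2$ are linearly independent because $g/f$ is not constant. So the equation holds if and only if $z=0$ and $s+(-1)^Nt=1$. For $z=0$ the condition $\tr\sigma=1$ reads $s+t=1$. If $N$ is odd this forces $t=0$, and if $N$ is even all convex combinations remain.
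\end{proof}

\end{document}
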